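# Hoffman's Constant under Optimal Perturbations of the Data: Exponential Lower Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Hoffman's constant of a typical system of linear inequalities can be reduced by perturbing its data. Consider $m$ random unit rows in $\mathbb R^n$, where $m$ is a sufficiently large power of $n$, and let $\gamma$ be the minimax value that Wei, Théra and Yao use to test the stability of error bounds. With high probability, every perturbation that moves each row by at most $(1-\eta)\gamma$ leaves a Hoffman constant of at least $n^{2n/5}$. One common linear perturbation of size $(1+\eta)\gamma$ brings it below $\sqrt n$. Below this threshold, the best constant attainable within distance $\varepsilon$ is $\min\{m,1/\varepsilon\}^{\Theta(n)}$. These results follow from a deterministic alternative valid for all systems with unit rows. For perturbations of size up to $\gamma/4$, the exponential lower bound also survives row scaling and changes of variables, and it extends to the circuit imbalance measure.

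## 1 Introduction

Consider a system of linear inequalities in $\mathbb R^n$,
$$\langle a_i,x\rangle\le b_i,\qquad i=1,\dots,m, \tag{1.1}$$
with matrix $A=(a_i)$ and solution set $\mathcal S_{A,b}$. Hoffman [12] proved that there is a constant $H$, depending only on $A$, such that
$$\mathbf d(x,\mathcal S_{A,b})\le H\max_i\,[\langle a_i,x\rangle-b_i]_+ \tag{1.2}$$
for all $x$ and all $b$ with $\mathcal S_{A,b}\neq\emptyset$. We write $H(A)$ for the least such constant. We call $\tilde A=(\tilde a_i)$ an *$\varepsilon$-perturbation* of $A$ if $\|\tilde a_i-a_i\|\le\varepsilon$ for all $i$. Our subject is
$$H_\varepsilon(A):=\inf\{H(\tilde A):\tilde A\text{ is an $\varepsilon$-perturbation of }A\},$$
the best error bound compatible with data known to accuracy $\varepsilon$.

The sensitivity analysis of error bounds has concentrated on when a perturbation can spoil them. In 1994, Luo and Tseng [15] characterized the linear systems whose constants stay bounded under small perturbations. Azé and Corvellec [1] continued this study in 2002, and Ngai, Kruger and Théra [16] treated semi-infinite convex systems in 2010. In 2023, Wei, Théra and Yao [23] expressed stability through minimax problems. For linear systems these have the form
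$$\gamma(A):=\min_{\|h\|=1}\max_i\,\langle a_i,h\rangle .$$
Their criterion is that the values $\gamma(A_J)$ of the subsystems stay away from zero. They also showed that instability is detected by giving all constraints the same linear perturbation. (Their constants are reciprocals of constants as in (1.2).)

It is natural to ask the opposite question: can a perturbation repair a bad constant, and can a general perturbation do this better than a common linear one? Small random noise repairs the condition number of a square matrix [19] and Renegar's condition number [9]. For linear equations, perturbations adapted to the data can be much more powerful than random ones [8].

For Hoffman's constant, the known lower bounds do not answer the question. Tall Gaussian matrices have exponentially ill-conditioned square submatrices (see Shmalo [21] for the exact rate), but this concerns the unperturbed matrix. Dadush et al. [7] proved that $m$ pairwise non-collinear vectors have circuit imbalance at least $m/(\pi n^4)$. That bound tolerates perturbations, but it is only linear in $m$. To our knowledge, no superpolynomial lower bound on $H$ was known throughout a ball of inverse-polynomial radius around a matrix with unit rows.

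There are three obstacles. Any one near-dependence among the rows is destroyed by an exponentially small change. Exact dependences are harmless, as totally unimodular matrices show, so a small singular value is not enough. Finally, only near-dependences with nonnegative coefficients affect $H$.

We prove that, for random rows, $H_\varepsilon(A)$ is at least $n^{2n/5}$ until $\varepsilon$ approaches $\gamma(A)$, where a common linear perturbation starts to work. Thus arbitrary perturbations have asymptotically the same threshold as the common ones of [23]. We also find the order of $\log H_\varepsilon(A)$ throughout this range.

Several ideas in the proof come from elsewhere. Blanc and Valiant [5] showed that perturbing a sample is essentially no more powerful than perturbing its distribution. We prove a version suited to our problem by the separation argument used for dense model theorems [4, 11, 18], and its conclusion resembles the container theorems [3, 20]. Our treatment of thin slabs is related to Kaufman's energy method [13] and to the sampling theorem of Klartag and Regev [14]. We also use spread measures, as in [10].

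Section 2 collects standard facts. Section 3 states and proves the main results (Theorems 3.1 and 3.2). Section 4 applies them to preconditioning, circuit imbalances and projection methods. Section 5 discusses what remains open.

## 2 Preliminaries

Vectors and tensors carry the Euclidean (Hilbert–Schmidt) norm. We denote by $\mathbb B$ and $\mathbb S$ the closed unit ball and the unit sphere of $\mathbb R^n$, and by $\omega$ the uniform probability measure on $\mathbb S$. The orthogonal projection onto a subspace $V$ is $P_V$. We write $\operatorname{vol}(v_1,\dots,v_j)$ for the square root of the Gram determinant, with value $1$ for the empty family, and $A_J:=(a_i)_{i\in J}$.

The following formula is known (see [17] and [6, Theorem 5]). We include its short proof.

**Proposition 2.1.** *One has*
$$H(A)=\max\{1/\mathbf d(0,\operatorname{conv}A_J):\ 0\notin\operatorname{conv}A_J\},$$
*and the maximum may be restricted to linearly independent families $A_J$.*

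**Proof.** Let $x'$ be the projection of $x\notin\mathcal S_{A,b}$ onto $\mathcal S_{A,b}$. Then $x-x'=\sum_{i\in J}\lambda_ia_i$, with $\lambda_i>0$ and linearly independent rows that are active at $x'$. Hence
$$\|x-x'\|^2=\sum_{i\in J}\lambda_i(\langle a_i,x\rangle-b_i),\qquad \|x-x'\|\ge\mathbf d(0,\operatorname{conv}A_J)\sum_{i\in J}\lambda_i .$$
This gives the upper bound for $H(A)$.

Conversely, let $p\ne0$ be the point of least norm in $\operatorname{conv}A_J$. Put $x=p/\|p\|$ and $b_i=[\langle a_i,x\rangle-\|p\|]_+$. Then $0$ is feasible, and the residual at $x$ is at most $\|p\|$. The point $p$ is a convex combination of rows with $\langle a_i,x\rangle=\|p\|$, and these rows have $b_i=0$. So $\langle x,\cdot\rangle\le0$ on $\mathcal S_{A,b}$, and $\mathbf d(x,\mathcal S_{A,b})\ge1$. ∎

For $0<t\le1$, the unit ball and the unit sphere of a $j$-dimensional space have $t$-nets with at most $(3/t)^j$ points. We use the standard estimates [2, 22]
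$$\omega\{\langle x,h\rangle\ge t\}\le e^{-nt^2/2},\qquad \omega\Big\{\Big|F-\int F\,d\omega\Big|\ge t\Big\}\le2e^{-c_0nt^2}, \tag{2.1}$$
where $t\ge0$, $h\in\mathbb S$, $F$ is $1$-Lipschitz and $c_0>0$ is absolute.

If $\dim V=j$ and $0<t\le1$, then
$$\omega\{\mathbf d(x,V)\le t\}\le6^nt^{n-j}. \tag{2.2}$$
Indeed, the part of $\mathbb B$ in the cone over this set is covered by at most $(3/t)^j$ balls of radius $2t$.

Under $\omega$, one coordinate has density $k_n(1-t^2)^{(n-3)/2}$, where $1\le k_n\le\sqrt n/2$ for large $n$. Two coordinates have joint density $\frac{n-2}{2\pi}(1-t_1^2-t_2^2)^{(n-4)/2}$.

Finally, put $\gamma_0:=\sqrt{2\log m/n}$. Applying (2.1) and a union bound to a random $h$ shows that
$$\gamma(A)\le\gamma_0\quad\text{for every system of $m$ unit rows.} \tag{2.3}$$

## 3 Hoffman's Constant under Optimal Perturbations

Our first theorem concerns a random discretization of the semi-infinite system $\langle t,x\rangle\le b(t)$, $t\in\mathbb S$.

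**Theorem 3.1.** *Fix $0<\eta\le1/10$ and put $\alpha=\eta^2/4000$. Let $n^{1/\alpha}\le m\le\exp(n^{1/25})$, and let $a_1,\dots,a_m$ be independent with law $\omega$. With probability tending to $1$ as $n\to\infty$, one has $(1-\eta)\gamma_0\le\gamma(A)\le\gamma_0$, and the following statements hold for all $\varepsilon>0$.*

*(i) If $\varepsilon\le(1-\eta)\gamma(A)$, then*
$$n^{2n/5}\le\min\{m^{\alpha},1/\varepsilon\}^{(1-\eta)n}\le H_\varepsilon(A)\le\min\{m,2\sqrt n/\varepsilon\}^{n}.$$

*(ii) If $\varepsilon>\gamma(A)$, then $H_\varepsilon(A)\le1/(\varepsilon-\gamma(A))$. This bound is achieved by adding the same vector to all rows.*

In case (i), $\log H_\varepsilon(A)$ has order $n\log\min\{m,1/\varepsilon\}$, with constants depending only on $\eta$. Statement (ii) holds for every system. By (2.3), random systems therefore have asymptotically the largest possible threshold.

The second theorem is deterministic. It says that a perturbed system is exponentially ill-conditioned unless the original rows concentrate on one of a fixed family of small sets, or the perturbed rows nearly lie in a half-space.

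**Theorem 3.2.** *Fix $0<\beta\le1/2$, and let $n$ be sufficiently large in terms of $\beta$. Let $0<\varepsilon\le n^{-19/40}$ and $\ell=\lceil\varepsilon^{-120/\beta}\rceil$. There is a family $\mathcal U$ of at most $e^{\ell/2}$ closed subsets of $\mathbb S$, each of measure at most $\exp(-n^{1/20})$, with the following property. For every finite system $A$ with unit rows and every $\varepsilon$-perturbation $\tilde A$ of it, at least one of these statements holds.*

*(a) Some $U\in\mathcal U$ contains $a_i$ for at least $\ell$ indices $i$.*

*(b) For some $h\in\mathbb S$, fewer than $\ell^2$ indices satisfy $\langle\tilde a_i,h\rangle\ge2/\sqrt n$.*

*(c) $H(\tilde A)\ge\varepsilon^{-(1-\beta)n}$.*

We first find nonnegative near-dependences in samples from a perturbed *distribution*. We then show that a perturbed *system* can be modelled by such a distribution.

Until Theorem 3.2 is proved, $\beta,n,\varepsilon$ are as in its statement, and $c,C$ denote positive absolute constants that may change from line to line. Set
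$$L=n^{1/40},\qquad M=e^{L^2},\qquad\delta=\varepsilon^{(1-\beta)n},\qquad\rho=\frac{\delta}{4\sqrt n}.$$
Then $\varepsilon\le L/\sqrt n$ and $n\le\varepsilon^{-3}$. Fix a $\rho$-net $\Gamma\subset\mathbb S$ with $|\Gamma|\le(3/\rho)^n$, so that $\log|\Gamma|\le\varepsilon^{-7}$. In integrals over $u\in\mathbb S$ we write $z=\sqrt n\,u$.

A probability measure $\nu$ on $\Gamma$ is *admissible* if it is the law of $u$ for a random pair $(x,u)\in\mathbb S\times\Gamma$ such that $\|x-u\|\le3\varepsilon$ and the law of $x$ is at most $M\omega$. The admissible measures form a nonempty convex set. We call $\nu$ *balanced* if
$$\Big\|\int z\,d\nu\Big\|\le n^{-1/4},\qquad\int zz^{\mathsf T}d\nu\succeq L^{-4}\,\mathrm{Id}.$$
A tuple $(v_1,\dots,v_n)\in\Gamma^n$ is *critical* if
$$2\rho\le\mathbf d(0,\operatorname{conv}\{v_1,\dots,v_n\})\le16\rho.$$

### 3.1 Critical Tuples in Samples from a Perturbed Distribution

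**Proposition 3.1.** *Let $\nu$ be admissible.*

*(i) If $F$ is $1$-Lipschitz and $1\le q\le9$, then $\|F-\int F\,d\omega\|_{L^q(\nu)}\le CL/\sqrt n$. In particular, $\int|\langle w,z\rangle|^qd\nu\le CL^q$ for $w\in\mathbb S$.*

*(ii) If $\dim V=j$ and $\varepsilon\le t\le1/4$, then $\nu\{\mathbf d(u,V)\le t\}\le M6^n(4t)^{n-j}$.*

*(iii) For every $v\in\mathbb S$,*
$$\int_{|\langle u,v\rangle|>1/2}\min\{1/\delta,\ 1/\mathbf d(u,\mathbb Rv)\}\,d\nu(u)\le e^{-cn}.$$

*(iv) If $\int\|P_Vz\|^2d\nu\le\frac14\dim V$, then $\dim V\le CL^2$.*

*(v) The tensor $W=\int z^{\otimes4}d\nu-\int z^{\otimes4}d\omega$ satisfies $\|W\|^2\le CL^5n^{3/2}$.*

**Proof.** By (2.1), the event $\sqrt n\,|F-\int F\,d\omega|\ge3L+t$ has $\nu$-measure at most $2e^{L^2-c_0t^2}$. Integration gives (i). Statement (ii) follows from (2.2), since $t+3\varepsilon\le4t$.

For (iii), split the integral according to $d=\mathbf d(u,\mathbb Rv)$. By (ii), the part $d\le\varepsilon$ contributes at most $M24^n\varepsilon^{\beta n-1}\le e^{-n}$. For $t=2^{-i}/48>\varepsilon$ with $i\ge0$, the shell $t/2<d\le t$ contributes at most $288M(24t)^{n-2}$. These terms sum to at most $CM2^{-n}$. The part $d>1/48$ contributes at most $96Me^{-n/32}$, by (2.1).

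For (iv), take $F(u)=\|P_Vu\|$ and $j=\dim V$. The norms of $F$ in $L^2(\omega)$ and $L^2(\nu)$ both lie within $CL/\sqrt n$ of $\int F\,d\omega$. The first equals $\sqrt{j/n}$, and the second is at most half of this. Hence $\sqrt j\le CL$.

For (v), put $F(v)=\int\langle v,z\rangle^4d\nu$. By (i) and Hölder's inequality, $F$ is $CL^4$-Lipschitz on $\mathbb B$. Rotation invariance shows that $W$ is orthogonal to $\int z^{\otimes4}d\omega$. Therefore, by (i),
$$\|W\|^2=n^2\Big(\int F\,d\nu-\int F\,d\omega\Big)\le CL^5n^{3/2}.\qquad∎$$

We next restrict $\nu$ to an exponentially thin random slab that misses the origin. Let $Z$ be a standard normal variable, let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put
$$\psi=\frac{\mathbf 1_{[\delta,2\delta]}}{\mathbb P(\delta\le Z\le2\delta)},\qquad d\nu_g(u)=\psi(\langle g,u\rangle)\,d\nu(u).$$
We have $\psi\le3/\delta$. Bounding the joint Gaussian density by its maximum gives
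$$\mathbb E\prod_{i=1}^j\psi(\langle g,v_i\rangle)\le\frac{2^j}{\operatorname{vol}(v_1,\dots,v_j)} \tag{3.1}$$
for linearly independent $v_1,\dots,v_j$.

**Proposition 3.2.** *Let $\nu$ be admissible and balanced. With probability at least $1/2$, one has $\sqrt n/2\le\|g\|\le2\sqrt n$, $1/2\le\nu_g(\Gamma)\le2$, and*
$$\nu_g\{\langle w,u\rangle\ge1/n\}\ge2/n\qquad\text{for all }w\in\mathbb S\cap g^\perp. \tag{3.2}$$

**Proof.** Expand $\psi=\sum_k\hat\psi_k\varphi_k$ in the orthonormal Hermite polynomials, where $\varphi_1(t)=t$ and $\varphi_2(t)=(t^2-1)/\sqrt2$. Each $\hat\psi_k$ is an average of $\varphi_k$ over $[\delta,2\delta]$. Thus $\hat\psi_0=1$, $|\hat\psi_1|\le2\delta$, and $|\hat\psi_k|\le C$ for $k\le4$.

For $u,v\in\mathbb S$ and $r=\langle u,v\rangle$, the expectation of $\varphi_k(\langle g,u\rangle)\varphi_l(\langle g,v\rangle)$ is $r^k$ if $k=l$ and zero otherwise. Hence (3.1) and $\psi\le3/\delta$ give
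$$\sum_k\hat\psi_k^2|r|^k\le4\min\{1/\delta,\ (1-r^2)^{-1/2}\}. \tag{3.3}$$
For $0\le q\le4$ and $|r|\le1/2$, comparison with (3.3) at $r=1/2$ yields
$$\sum_{k>q}\hat\psi_k^2|r|^k\le C|r|^{q+1}.$$

Let $\psi_q=\sum_{k\le q}\hat\psi_k\varphi_k$ and
$$D_q=\int(\psi-\psi_q)(\langle g,u\rangle)\,z^{\otimes q}\,d\nu .$$
Use Proposition 3.1(i) where $|r|\le1/2$, and (3.3) with Proposition 3.1(iii) elsewhere. This gives
$$\mathbb E\|D_q\|^2=n^q\iint r^q\sum_{k>q}\hat\psi_k^2r^k\,d\nu\,d\nu\le Cn^q\Big(\frac L{\sqrt n}\Big)^{2q+1}+4n^qe^{-cn}\le CL^{2q-19}. \tag{3.4}$$

To handle the quadratic Hermite term, let $Y$ be the matrix obtained by contracting two indices of $W/n$ with $gg^{\mathsf T}-\mathrm{Id}$. For $w\in\mathbb S\cap g^\perp$, the fourth moments of $\omega$ give
$$\int(\langle g,u\rangle^2-1)\langle w,z\rangle^2d\nu=\langle Yw,w\rangle+\frac{\|g\|^2}{n+2}-1. \tag{3.5}$$
Moreover,
$$\mathbb E\|Y\|^2=\frac{2\|W\|^2}{n^2}\le CL^{-15},\qquad\mathbb E\Big(\frac{\|g\|^2}{n+2}-1\Big)^2\le\frac Cn,\qquad\mathbb E\int\psi_4(\langle g,u\rangle)^2d\nu\le C.$$

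Apply Markov's inequality to these three quantities and to $\|D_q\|^2$ for $q=0,1,2,4$. With probability at least $1/2$, each of the seven is at most $14$ times the stated bound on its mean. Fix such a $g$. The assertions about $\|g\|$ and $\nu_g(\Gamma)=1+D_0$ follow.

For any $w\in\mathbb S\cap g^\perp$, put $X=\langle w,z\rangle$. Balance, (3.4) and (3.5) yield
$$\Big|\int X\,d\nu_g\Big|\le n^{-1/4}+4\delta n+\|D_1\|\le CL^{-17/2},$$
$$\int X^2d\nu_g\ge L^{-4}-4\delta n^{3/2}-CL^{-15/2}\ge\tfrac12L^{-4}.$$
By the Cauchy–Schwarz inequality,
$$\int X^4d\nu_g\le C\Big(\int X^8d\nu\Big)^{1/2}+\|D_4\|\le CL^4.$$
Hölder's inequality now gives
$$\int|X|\,d\nu_g\ge\Big(\int X^2d\nu_g\Big)^{3/2}\Big(\int X^4d\nu_g\Big)^{-1/2}\ge cL^{-8}.$$
This dominates the bound on $|\int X\,d\nu_g|$, so $\int X_+d\nu_g\ge cn^{-1/5}$. Since $X\le\sqrt n$, we also have
$$\int X_+d\nu_g\le2n^{-1/2}+\sqrt n\,\nu_g\{X\ge n^{-1/2}\}.$$
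This proves (3.2). ∎

By (3.2), the points of the slab surround the line $\mathbb Rg$, and so they contain critical tuples. We must select one without giving too much weight to any small subtuple. A linear program with a random right-hand side does this, because it cancels the volume in (3.1).

**Proposition 3.3.** *Let $\nu$ be admissible and balanced, and put $s=\lceil\varepsilon^{-35/\beta}\rceil$. With probability at least $1/e$, a sample of $s$ independent points from $\nu$ contains all entries of a critical tuple.*

**Proof.** Put $K=\varepsilon^{-30/\beta}$. We construct a probability measure $Q$ on critical tuples $v$ such that
$$Q\{v_i=y_i\text{ for all }i\in I\}\le K^{|I|}\prod_{i\in I}\nu(y_i) \tag{3.6}$$
for all $I\subseteq\{1,\dots,n\}$ and $y\in\Gamma^I$.

*Construction of $Q$.* Draw $g$ conditioned on the event of Proposition 3.2, and put $\bar\nu_g=\nu_g/\nu_g(\Gamma)$. Let $N=n^3$ and $j_0=\beta n/20$. Given $g$, draw $u_0,\dots,u_N$ independently from $\bar\nu_g$. Independently of these choices, draw independent uniform variables $\xi_1,\dots,\xi_N$ in $[0,1]$. Consider the conditions
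$$\max_{1\le i\le N}\langle w,u_i\rangle\ge\frac1{2n}\quad\text{for all }w\in\mathbb S\cap g^\perp, \tag{3.7}$$
$$\mathbf d(u_0,\operatorname{span}\{u_i:i\in J\})>\varepsilon\quad\text{for all }J\subseteq\{1,\dots,N\}\text{ with }|J|\le j_0. \tag{3.8}$$

By (3.2) and a $1/(2n)$-net, (3.7) fails with probability at most $(6n)^ne^{-n^2}$. In (3.8) there are at most $(N+1)^{j_0}\le\varepsilon^{-9j_0}$ sets $J$. Since $\bar\nu_g\le6\nu/\delta$, Proposition 3.1(ii) bounds the failure probability of (3.8) by
$$6M24^n\varepsilon^{\beta n-10j_0}=6M24^n\varepsilon^{\beta n/2}.$$
Both conditions therefore hold with probability at least $1/2$, and we condition on them.

By (3.7), the polyhedron
$$\{\pi\in g^\perp:\langle\pi,u_i\rangle\le\xi_i,\ 1\le i\le N\}$$
lies in $2n\mathbb B$. It contains $0$. Minimize $\langle u_0,\pi\rangle$ over it. Linear programming gives an optimal vertex $\pi$ and a set $B$ of $n-1$ indices such that
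$$\langle\pi,u_i\rangle=\xi_i\ \ (i\in B),\qquad-P_{g^\perp}u_0\in\operatorname{cone}\{P_{g^\perp}u_i:i\in B\}.$$
Take the lexicographically first such $B$. Let $v_1,\dots,v_{n-1}$ be the points $u_i$, $i\in B$, in order, and put $v_n=u_0$.

The function $\langle g,\cdot\rangle$ takes values in $[\delta,2\delta]$ on the convex hull of $v$, and this hull meets $\mathbb Rg$. Its distance from $0$ thus lies between $\delta/\|g\|\ge2\rho$ and $2\delta/\|g\|\le16\rho$. So $v$ is critical. Let $Q$ be its law.

*Proof of (3.6).* Let $j=|I|\ge1$ and $I'=I\setminus\{n\}$. If $v_I=y$, then $u_0=y_n$ in case $n\in I$. There is also an injection $\iota:I'\to\{1,\dots,N\}$ such that $u_{\iota(i)}=y_i$ and
$$(\xi_{\iota(i)})_{i\in I'}\in\{(\langle\pi,y_i\rangle)_{i\in I'}:\pi\in2n\mathbb B\}.$$
The last set does not depend on $g$, and its volume is at most $(4n)^{|I'|}\operatorname{vol}(y_{I'})$. Each of the two conditionings costs a factor of at most $2$, and $\bar\nu_g\le2\nu_g$. Hence
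$$Q\{v_I=y\}\le4(8nN)^j\,\Lambda\prod_{i\in I}\nu(y_i),\qquad\Lambda:=\operatorname{vol}(y_{I'})\,\mathbb E\prod_{i\in I}\psi(\langle g,y_i\rangle),$$
where the expectation is over an unconditioned $g$.

We may assume that $Q\{v_I=y\}>0$, and then $\operatorname{vol}(y_{I'})>0$. There are three cases.

- If $n\notin I$, then $\Lambda\le2^j$ by (3.1).
- If $n\in I$ and $|I'|\le j_0$, then (3.8) gives $\operatorname{vol}(y_I)\ge\varepsilon\operatorname{vol}(y_{I'})$. So $\Lambda\le2^j/\varepsilon$.
- If $n\in I$ and $|I'|>j_0$, bound the factor with $i=n$ by $3/\delta$. Since $n<20j/\beta$, we get $\Lambda\le3\cdot2^j\varepsilon^{-20j/\beta}$.

In each case, $4(8nN)^j\Lambda\le12(16n^4\varepsilon^{-20/\beta})^j\le K^j$. This proves (3.6).

*Sampling.* Let $f$ be the density of $Q$ with respect to $\nu^{\otimes n}$, and let $f_I$ be its marginal densities. By (3.6), $\int f_I^2\,d\nu^{\otimes I}\le K^{|I|}$.

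Form $n$ disjoint groups of $s_0=\lceil nK\rceil$ sample points, which is possible since $ns_0\le s$. Let $\Xi$ be the average of $f$ over all choices of one point from each group. Then $\mathbb E\Xi=1$. Sorting pairs of choices by the set $I$ of groups in which they use the same index gives
$$\mathbb E\Xi^2\le\sum_Is_0^{-|I|}K^{|I|}=(1+K/s_0)^n\le e.$$
Therefore $\mathbb P(\Xi>0)\ge1/e$. ∎

### 3.2 Modelling a Perturbed System by a Perturbed Distribution

Define $\Phi:\Gamma^s\to\{0,1\}$ to be $1$ when its arguments include all entries of a critical tuple. This function is symmetric. Let $\mathcal F$ consist of the following functions on $\Gamma$ and their negatives:

- the coordinates and the products of two coordinates;
- the sections $\Phi(\cdot,y_2,\dots,y_s)$, with $y_2,\dots,y_s\in\Gamma$.

These functions take values in $[-1,1]$, and $|\mathcal F|\le|\Gamma|^s$. Put $\theta=1/(4s)$, and write $\mu f=\int f\,d\mu$. A *model* of a probability measure $\mu$ on $\Gamma$ is an admissible $\nu$ with $|\mu f-\nu f|\le\theta$ for all $f\in\mathcal F$.

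Let $N_1=\lceil32\theta^{-2}\log(4|\Gamma|)\rceil$. Let $\mathcal G$ be the family of all sets $\{f>t\}\subseteq\Gamma$, where $t\in\mathbb R$ and $f$ is an average of $N_1$ members of $\mathcal F$, with repetitions allowed. Define
$$U_G=\{x\in\mathbb S:\mathbf d(x,G)\le3\varepsilon\},\qquad\mathcal U=\{U_G:G\in\mathcal G,\ \omega(U_G)<1/M\}.$$
This family depends only on $n,\varepsilon,\beta$, and
$$\log|\mathcal U|\le(sN_1+2)\log|\Gamma|\le Cs^3\log^2|\Gamma|\le C\varepsilon^{-112/\beta}\le\ell/2.$$

**Proposition 3.4.** *If a probability measure $\mu$ on $\Gamma$ has no model, then $\mu(G)\ge\theta/4$ for some $G\in\mathcal G$ with $U_G\in\mathcal U$.*

**Proof.** Since $\mathcal F=-\mathcal F$, the convex set $\{(\mu f-\nu f)_{f\in\mathcal F}:\nu\text{ admissible}\}$ misses the open convex set $(-\infty,\theta)^{\mathcal F}$. Separating them gives $\bar f\in\operatorname{conv}\mathcal F$ with $\mu\bar f-\nu\bar f\ge\theta$ for all admissible $\nu$.

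Sample $N_1$ members of $\mathcal F$ independently according to the weights of $\bar f$, and let $f$ be their average. At each point of $\Gamma$, Hoeffding's inequality bounds the probability of $|f-\bar f|>\theta/4$ by $2e^{-N_1\theta^2/32}\le1/(2|\Gamma|)$. So some such average satisfies $|f-\bar f|\le\theta/4$ everywhere.

Put $t=\sup\{\nu f:\nu\text{ admissible}\}$ and $G=\{f>t\}$. Then
$$t+\theta/2\le\mu f\le t+2\mu(G),$$
so $\mu(G)\ge\theta/4$.

Suppose that $\omega(U_G)\ge1/M$. Draw $x$ uniformly from $U_G$, and let $u$ be a nearest point of $G$. The law $\nu$ of $u$ is admissible and has $\nu f>t$, a contradiction. Hence $U_G\in\mathcal U$. ∎

### 3.3 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.2.** Take $\mathcal U$ as above, and suppose that (a) and (b) fail. Choose $y_i\in\Gamma$ within distance $\rho$ of $\tilde a_i/\|\tilde a_i\|$. Then $\|y_i-a_i\|\le3\varepsilon$.

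Let $\mathcal P$ be the compact convex set of probability measures obtained by placing a weight $p_i\in[0,\ell^{-2}]$ at $y_i$ for each index $i$. Every $\mu\in\mathcal P$ has a model. Otherwise, Proposition 3.4 would put at least $\ell^2\theta/4\ge\ell$ rows $a_i$ in one member of $\mathcal U$. Since $n^2\theta\le1/n$, the first and second moments of $z$ under a measure and under its model differ by at most $1/n$ in norm.

As (b) fails, for every $h\in\mathbb S$ at least $\ell^2$ indices satisfy $\langle y_i,h\rangle\ge1/\sqrt n$. So the support function of $\{\int z\,d\mu:\mu\in\mathcal P\}$ is at least $1$ on $\mathbb S$. For each $v\in\mathbb B$ we can therefore choose $\mu_v\in\mathcal P$ with $\int z\,d\mu_v=v$. Jensen's inequality gives $\int zz^{\mathsf T}d\mu_v\succeq vv^{\mathsf T}$.

In an orthonormal eigenbasis of $\int zz^{\mathsf T}d\mu_0$, let $e_1,\dots,e_j$ be the vectors with eigenvalues below $1/5$. Proposition 3.1(iv), applied to their span and to a model of $\mu_0$, gives $j\le CL^2$. The measure
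$$\mu=\frac1{2j+1}\Big(\mu_0+\sum_{i=1}^j(\mu_{e_i}+\mu_{-e_i})\Big)\in\mathcal P$$
has mean zero and satisfies $\int zz^{\mathsf T}d\mu\succeq cL^{-2}\mathrm{Id}$. Hence any model $\nu$ of $\mu$ is balanced.

Replace $\nu$ by $\mu$ in one argument of $\Phi$ at a time. Each replacement changes the integral by at most $\theta$, because the sections of $\Phi$ belong to $\mathcal F$. By Proposition 3.3,
$$\int\Phi\,d\mu^{\otimes s}\ge\int\Phi\,d\nu^{\otimes s}-s\theta\ge\frac1e-\frac14>0.$$
So some points $y_i$, $i\in J$, are the entries of a critical tuple.

The convex hull of $\{\tilde a_i/\|\tilde a_i\|:i\in J\}$ then has distance between $\rho$ and $17\rho$ from the origin. Since $0<\|\tilde a_i\|\le2$, it follows that
$$0<\mathbf d(0,\operatorname{conv}\tilde A_J)\le34\rho\le\delta .$$
Proposition 2.1 gives (c). ∎

**Proof of Theorem 3.1.** To prove (ii), let $h$ attain $\gamma(A)$ and put $\tilde a_i=a_i-\varepsilon h$. Then $\langle\tilde a_i,h\rangle\le\gamma(A)-\varepsilon$ for all $i$, and Proposition 2.1 applies.

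*Location of $\gamma(A)$.* For large $n$ we have $\gamma_0\le n^{-19/40}$, so $n\gamma_0^4\to0$. Put $t=(1-\eta/4)\gamma_0$. Integrating the coordinate density over $[t,t+1/n]$ gives
$$\omega\{\langle x,h\rangle\ge t\}\ge\frac1{4n}m^{-(1-\eta/4)^2}\ge m^{-1+\eta/4}.$$
By Chernoff's inequality, this cap contains fewer than $m^{\eta/4}/2$ rows with probability at most $\exp(-m^{\eta/4}/8)\le e^{-n^2/8}$. Take a union bound over a $1/n$-net of directions. With probability tending to $1$,
$$|\{i:\langle a_i,h\rangle\ge(1-\eta/2)\gamma_0\}|\ge m^{\eta/8}\qquad\text{for all }h\in\mathbb S. \tag{3.9}$$
Together with (2.3), this gives the bounds on $\gamma(A)$.

*Lower bounds in (i).* Put $\varepsilon_j=2^{-j}(1-\eta)\gamma_0$, and note that $m^{-\alpha}\le1/n\le\varepsilon_0$. Apply Theorem 3.2 with $\beta=\eta/2$ to each $\varepsilon_j\ge m^{-\alpha}$, $j\ge0$. The corresponding integers $\ell_j$ satisfy
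$$\ell_j\ge2^jn,\qquad\ell_j^2\le4m^{480\alpha/\eta}\le m^{\eta/8}.$$
The probability of (a) is at most
$$e^{\ell_j/2}\big(m\exp(-n^{1/20})\big)^{\ell_j}\le e^{-\ell_j/2}, \tag{3.10}$$
and the sum of these bounds tends to zero. Since $\eta\gamma_0/2\ge2/\sqrt n$, condition (3.9) excludes (b) for every $\varepsilon_j$-perturbation. Thus, with probability tending to $1$,
$$H_{\varepsilon_j}(A)\ge\varepsilon_j^{-(1-\eta/2)n}\qquad\text{for all these }j.$$

For $m^{-\alpha}\le\varepsilon\le\varepsilon_0$, choose $j$ with $\varepsilon\le\varepsilon_j<2\varepsilon$. Since $H_\varepsilon(A)$ is nonincreasing in $\varepsilon$,
$$H_\varepsilon(A)\ge(2\varepsilon)^{-(1-\eta/2)n}\ge\varepsilon^{-(1-\eta)n}.$$
Monotonicity also covers $\varepsilon<m^{-\alpha}$. The first inequality in (i) follows from $\min\{m^\alpha,1/\varepsilon\}\ge n^{19/40}$.

*Upper bounds in (i).* Round every entry of $A$ towards zero to a multiple of $\zeta=\varepsilon/\sqrt n$. This gives an $\varepsilon$-perturbation with rows in $\mathbb B$. If $j$ of its rows $v_1,\dots,v_j$ are linearly independent, their Gram determinant is a positive integer multiple of $\zeta^{2j}$. Hence
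$$\zeta^j\le\operatorname{vol}(v_1,\dots,v_j)=\mathbf d(0,\operatorname{aff}\{v_i\})\operatorname{vol}(v_2-v_1,\dots,v_j-v_1)\le2^j\,\mathbf d(0,\operatorname{conv}\{v_i\}).$$
By Proposition 2.1, $H_\varepsilon(A)\le(2/\zeta)^n$.

Finally, suppose that $H(A)>m^n$. Then a convex combination of at most $n$ rows has norm below $m^{-n}$. So some row is within $nm^{-n}$ of the span of $n-1$ others. The bound on the coordinate density shows that this has probability at most
$$n\binom mn\sqrt n\cdot nm^{-n}\le n^3/n!.$$
Thus $H_\varepsilon(A)\le H(A)\le m^n$ with probability tending to $1$. ∎

**Remark 3.1.** The alternative between (b) and (c) does not require uniformly distributed rows. Suppose that $m\le\exp(n^{1/25})$ rows are independent, with possibly different densities bounded by $\exp(n^{1/25})$ relative to $\omega$. The computation (3.10) still excludes (a) with high probability, for the system and all its subsystems at once.

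**Remark 3.2.** The second half of the proof of Proposition 2.1 also works for a continuous family $(a_t)_{t\in T}$ on a compact space, since the right-hand side used there is continuous in $t$. The lower bounds therefore pass to every semi-infinite system containing the rows in question.

## 4 Preconditioning, Circuit Imbalances and Projection Methods

One may also try to improve a system by scaling its rows and changing variables. The next theorem shows that this fails even when combined with a perturbation.

**Theorem 4.1.** *Let $A$ be as in Theorem 3.1 with $\eta=1/10$. With probability tending to $1$, the following holds. Let $\tilde A$ be any $(\gamma_0/4)$-perturbation of $A$, let $R$ be an invertible matrix, and let $d_i>0$ be such that the rows $\hat a_i=d_iR\tilde a_i$ lie in $\mathbb B$. Then $H(\hat A)\ge n^{2n/5}$.*

**Proof.** Let $h,w\in\mathbb S$. After changing the sign of $w$ if necessary, both vectors lie in the cone generated by two orthonormal vectors $e_1,e_2$. If $\langle x,e_1\rangle$ and $\langle x,e_2\rangle$ are at least $\gamma_0/2$, then so are $\langle x,h\rangle$ and $\langle x,w\rangle$. Integrating the joint density over $[\gamma_0/2,\gamma_0/2+1/n]^2$ shows that this event has measure at least $cm^{-1/2}/n\ge m^{-3/4}$.

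Use Chernoff's inequality and nets as for (3.9). With probability tending to $1$, for all $h,w\in\mathbb S$ at least $m^{1/8}$ indices satisfy
$$\langle a_i,h\rangle\ge\gamma_0/3,\qquad|\langle a_i,w\rangle|\ge\gamma_0/3. \tag{4.1}$$
Take $\beta=1/20$ and $\varepsilon=\gamma_0/4$ in Theorem 3.2, so that $\ell^2\le m^{1/8}$. As in (3.10), we may assume that (a) fails for $A$, and hence for all its subsystems.

Given $R$, let $\sigma$ be its largest singular value and $w$ a corresponding unit right singular vector. Then $\|Ry\|\ge\sigma|\langle y,w\rangle|$ for all $y$. Apply Theorem 3.2 to the rows with $|\langle a_i,w\rangle|\ge\gamma_0/3$. Condition (4.1) excludes (b). By (c) and Proposition 2.1, there are a set $J$ of these indices and convex weights $\lambda_i$ with
$$0\notin\operatorname{conv}\tilde A_J,\qquad\Big\|\sum_{i\in J}\lambda_i\tilde a_i\Big\|\le\varepsilon^{19n/20}\le n^{-9n/20}.$$

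For $i\in J$ we have $|\langle\tilde a_i,w\rangle|\ge1/\sqrt n$, so $d_i\le\sqrt n/\sigma$. Therefore
$$\sum_{i\in J}\frac{\lambda_i}{d_i}\ge\frac\sigma{\sqrt n},\qquad\Big\|\sum_{i\in J}\frac{\lambda_i}{d_i}\hat a_i\Big\|\le\sigma n^{-9n/20}.$$
Since $0\notin\operatorname{conv}\hat A_J$, Proposition 2.1 gives $H(\hat A)\ge n^{9n/20-1/2}\ge n^{2n/5}$. ∎

The *circuit imbalance* $\kappa$ of a spanning family of vectors is the largest absolute value of a coefficient that occurs when one member is expanded in a basis chosen from the family. It is a lower bound for the Dikin–Stewart–Todd condition number $\bar\chi$. See [7] for both measures and their role in linear programming.

**Corollary 4.1.** *With probability tending to $1$, for every $\tilde A$ as in Theorem 4.1 and all $d_i>0$, the family $(d_i\tilde a_i)$ has $\kappa\ge n^{2n/5-2}$.*

**Proof.** The family spans $\mathbb R^n$ by (4.1). Let $R$ map a basis of maximal volume to the standard basis divided by $\sqrt n$. By Cramer's rule, all vectors $\hat a_i=d_iR\tilde a_i$ lie in $\mathbb B$, and $\kappa$ is unchanged.

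By Proposition 2.1, some convex combination $p=\sum_{i\in J}\lambda_i\hat a_i$ of linearly independent rows has norm $1/H(\hat A)$. Extend these rows to a basis from the family, and expand the scaled standard vectors in it. This gives $\lambda_i\le\kappa\sqrt n\|p\|_1\le\kappa n\|p\|$. Summing over $J$ yields $H(\hat A)\le n^2\kappa$, and Theorem 4.1 applies. ∎

The large constant also forces slow convergence of projection methods.

**Example 4.1.** Let $\tilde A$ be any perturbation covered by Theorem 3.1(i), and put $H=H(\tilde A)$. As in the proof of Proposition 2.1, there are $x_0\in\mathbb S$ and $J$ such that $x_0/H\in\operatorname{conv}\tilde A_J$ and $\langle\tilde a_i,x_0\rangle=1/H$ for $i\in J$. Set $b_i=0$ on $J$ and $b_i=2$ elsewhere. Then $\mathbf d(x_0,\mathcal S_{\tilde A,b})=1$.

Starting from $x_0$, project successively onto violated half-spaces in any order. Since $0$ is feasible, the iterates stay in $\mathbb B$ and the squared step lengths sum to at most $1$. Thus $x_{k+1}=x_k-t_k\tilde a_{i_k}$, with $i_k\in J$ and $\sum t_k^2\le4$. Consequently
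$$\mathbf d(x_k,\mathcal S_{\tilde A,b})\ge\langle x_0,x_k\rangle\ge1-2\sqrt k/H .$$
Halving the distance takes at least $H^2/16\ge n^{4n/5}/16$ projections.

## 5 Concluding Remarks and Perspectives

For typical systems with sufficiently many constraints, a large Hoffman constant is itself stable. It persists under all perturbations until their size approaches the minimax value $\gamma(A)$, and a common linear perturbation removes it just beyond that value. In this range no model of noise, and no adaptive choice of the data, yields a polynomial Hoffman constant.

The results concern Hoffman's original constant, which is uniform in $b$. They do not exclude a good error bound for a particular right-hand side. The power of $n$ required of $m$ is large and has not been optimized. It remains open whether $m=O(n)$ rows suffice for an exponential lower bound on a ball of inverse-polynomial radius, and whether explicit matrices with this property can be constructed.

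## References

1. D. Azé, J.-N. Corvellec, On the sensitivity analysis of Hoffman constants for systems of linear inequalities, *SIAM J. Optim.* 12 (2002).
2. K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.
3. J. Balogh, R. Morris, W. Samotij, Independent sets in hypergraphs, *J. Amer. Math. Soc.* 28 (2015).
4. B. Barak, R. Shaltiel, A. Wigderson, Computational analogues of entropy, *RANDOM* 2003.
5. G. Blanc, G. Valiant, Adaptive and oblivious statistical adversaries are equivalent, arXiv:2410.13548.
6. J. Camacho, M. J. Cánovas, J. Parra, From calmness to Hoffman constants for linear semi-infinite inequality systems, arXiv:2107.10000.
7. D. Dadush, F. Eisenbrand, R. Pinchasi, T. Rothvoss, N. Singer, Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure, arXiv:2510.20301.
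8. M. Dereziński, M. W. Mahoney, R. A. Meyer, C. Musco, From smoothed analysis to backward error: the power of adaptive perturbations, arXiv:2611.18545.
9. J. Dunagan, D. A. Spielman, S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, *Math. Program.* 126 (2011).
10. K. Frankston, J. Kahn, B. Narayanan, J. Park, Thresholds versus fractional expectation-thresholds, *Ann. of Math.* 194 (2021).
11. W. T. Gowers, Decompositions, approximate structure, transference, and the Hahn–Banach theorem, *Bull. London Math. Soc.* 42 (2010).
12. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
13. R. Kaufman, On Hausdorff dimension of projections, *Mathematika* 15 (1968).
14. B. Klartag, O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, *STOC* 2011.
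15. Z.-Q. Luo, P. Tseng, Perturbation analysis of a condition number for linear systems, *SIAM J. Matrix Anal. Appl.* 15 (1994).
16. H. V. Ngai, A. Kruger, M. Théra, Stability of error bounds for semi-infinite convex constraint systems, *SIAM J. Optim.* 20 (2010).
17. J. Peña, J. C. Vera, L. F. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, *Math. Program.* 187 (2021).
18. O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan, Dense subsets of pseudorandom sets, *FOCS* 2008.
19. A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006).
20. D. Saxton, A. Thomason, Hypergraph containers, *Invent. Math.* 201 (2015).
21. Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249.
22. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
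23. Z. Wei, M. Théra, J.-C. Yao, Primal characterizations of stability of error bounds for semi-infinite convex constraint systems in Banach spaces, arXiv:2302.02279.
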